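# Matching Regret Bounds Across Lead Times for Online Ensemble Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract**—In each of $N$ rounds, an ensemble forecasting system combines $d$ ensemble members to predict the next $T$ values of a time series. The ORION framework of Xu, Tan, Zhou and Luo treats the lead times as related online regression tasks. We determine, up to constant factors, how small the regrets of these tasks can be made simultaneously. We assume bounded data, linear comparators in the Euclidean unit ball, $d\ge2$, and $N$ at least a constant multiple of $T^2$. The loss is either $\epsilon$-insensitive with $\epsilon\le1/2$ or the quantile loss at a fixed level. Taken alone, lead time $t$ has minimax regret of order $\sqrt{tN}$, independently of $d$. Because all lead times predict the same series, these bounds cannot in general be forced together. One data distribution can force expected regret of order $\rho_j\sqrt{tN}$ throughout every range $2^{j-1}<t\le2^j$ exactly when $\max_j\rho_j=O(1)$ and $\sum_j\rho_j^2=O(\log d)$. If $d\ge\lceil\log_2T\rceil^3$, the lower bound holds even when all tasks share one comparator. A single forecaster, obtained nonconstructively, meets the upper bound on every data sequence. In contrast, methods that use only verified data and current inputs, including ORION, can be forced to incur expected regret of order $\sqrt{tN}$ at all lead times at once.

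**Index Terms**—Online learning, multi-task learning, ensemble forecasting, delayed feedback, minimax regret.

## 1 Introduction

Weather and hydrological services issue forecasts on a rolling schedule. Each run of an ensemble covers the next $T$ dates, so every observation is predicted $T$ times before it arrives. Xu, Tan, Zhou and Luo [1] formulated the combination of such forecasts as online multi-task regression with partially observed data. Their ORION framework couples the lead times through a shared weight vector and a graph Laplacian, and it replays recent rounds whenever an observation arrives. Its loss bound [1, Theorem 1] contains an additive term that does not decay with $N$. We ask what the best possible guarantee in this setting is.

For one lead time $t$, the answer is classical. Feedback is delayed by $t$ rounds, and the minimax regret has order $\sqrt{tN}$ [2], [3]. The hard series repeats each random outcome $t$ times. Such a series is easy to predict at much shorter lead times, however. The single-task lower bounds therefore do not say how many of the tasks can be hard together.

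We show that the answer depends on the ensemble size, although none of the single-task rates does. Divide the lead times into dyadic ranges, called *octaves*. One series can be maximally hard in about $\log d$ octaves, and no more. Informally, the comparators can exploit detail in an observation down to scale $d^{-1/2}$. The observation has about $\log d$ binary digits above this scale, and each hard octave consumes a constant number of them.

Our contributions are listed below. They concern bounded data, unit-ball linear comparators, $d\ge2$, $N\ge C_0T^2$, and the two losses of [1], with $\epsilon\le1/2$ or a fixed quantile level.

- We construct distributions that force expected regret $\Omega(\rho_j\sqrt{tN})$ at every lead time $t$ of every octave $j$, for any $\rho_j\in[0,1]$ with $\sum_j\rho_j^2\le\ln(2d)$. A common comparator suffices when $d\ge\lceil\log_2T\rceil^3$ (Theorem 1).
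- We prove that one forecaster keeps its regrets within a constant multiple of this region on every sequence (Theorem 2). The proof does not give an efficient algorithm.
- We deduce the minimax regret, up to constants, for every weighting of the lead times (Corollary 1).
- We show that learning from verified data alone, with any amount of replay, is suboptimal for some weightings by a factor of order $\sqrt{\log T/\log d}$ when $d\le T$ (Theorem 3).

Section 2 discusses earlier work and Section 3 defines the problem. Sections 4 and 5 prove the lower and upper bounds. Section 6 applies them to ORION, and Section 7 concludes.

## 2 Related Work

### 2.1 Online Learning with Delays

Weinberger and Ordentlich [2] showed that interleaving independent learners is minimax optimal for a fixed delay. Later work treats general delays [4] and long-term aggregation of experts [5]. Flaspohler et al. [6] attain the optimal worst-case rate for a given delay, improve it when good hints are available, and apply their methods to subseasonal forecasting. Kim et al. [7] handle several horizons with a separate learner for each, controlling the largest of the regrets. To our knowledge, the joint region of regrets for one series predicted at many delays has not been determined before.

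### 2.2 Online Multi-task Learning

Cavallanti et al. [8] couple online tasks through an interaction matrix. Cesa-Bianchi et al. [9] give matching bounds when one task is active per round. In their model, identical tasks reduce the regret by the square root of the number of tasks. In the rolling-forecast model, we find only a constant-factor reduction once $d\ge\lceil\log_2T\rceil^3$.

### 2.3 Prediction at Several Time Scales

The closest idea to our upper bound appears in selective prediction. Drucker [10] and Qiao and Valiant [11] use the fact that a bounded sequence cannot have large variance at every scale. Their learner chooses one window and predicts a statistic of it, whereas ours must compete with linear predictors at every date and lead time. We also borrow the martingale view of forecast revisions [12], minimax duality for regret [13], Dudley's chaining method, and the division of time into epochs with separate comparator decisions [14].

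## 3 Problem Formulation

Let $d,T\ge2$, and let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. In round $n\in\{1,\dots,N\}$, the forecaster receives an observation $y_n\in[-1,1]$ and inputs $\mathbf x_1^{(n)},\dots,\mathbf x_T^{(n)}\in\mathbb B$. It then outputs a prediction $\hat y_t^{(n)}$ of $y_{n+t}$ for each $t\le T$. A *data sequence* consists of all inputs and $y_1,\dots,y_{N+T}$.

The loss is $\varphi(y-\hat y)$, where $\varphi$ is nonnegative, convex and 1-Lipschitz, with $\varphi(0)=0$. Clipping a prediction to $[-1,1]$ cannot increase its loss, so we assume that predictions lie in this interval. The *ORION losses*, each with an associated constant $\beta$, are:

- the $\epsilon$-insensitive loss $\varphi(v)=(|v|-\epsilon)^+$, where $0\le\epsilon\le1/2$ and $\beta=1/2$;
- the quantile loss $\varphi(v)=\max\{\tau v,(\tau-1)v\}$, where $0<\tau<1$ and $\beta=\min\{\tau,1-\tau\}$.

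The regret at lead time $t$ is $R_t=\max_{\mathbf u\in\mathbb B}R_t(\mathbf u)$, where

$$R_t(\mathbf u)=\sum_{n=1}^N\Big[\varphi\big(y_{n+t}-\hat y_t^{(n)}\big)-\varphi\big(y_{n+t}-\mathbf u^\top\mathbf x_t^{(n)}\big)\Big].$$

Write $j(t)=\lceil\log_2t\rceil$ and $J=j(T)$. The octaves are $O_j=\{t\le T:j(t)=j\}$ for $0\le j\le J$. With $L=\ln(2d)$, define

$$\mathcal P=\Big\{\rho\in[0,1]^{J+1}:\ \sum_{j=0}^J\rho_j^2\le L\Big\}.$$

The letters $c$ and $C$ denote positive universal constants that may change from line to line. We usually index a forecast by its target date $m=n+t$.

**Example 1.** *Take the absolute loss and a constant unit input. Let the series be constant on blocks of $T$ dates, with independent fair signs. Every forecast at lead time $T$ precedes the first observation of its block, so $\mathbb ER_T\ge c\sqrt{TN}$ for large $N$. At lead time $1$, repeating the latest observation errs at most once per block, which makes $\mathbb ER_1$ negative for large $N$.*

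## 4 Lower Bound for Arbitrary Forecasters

We build each observation as a sum of components that become known at different lead times. At a hard lead time, the unknown part is symmetric and avoids a small interval around zero. The expected loss is flat on that interval, so the forecaster gains nothing by moving within it. A comparator chosen in hindsight does gain.

### 4.1 Reduction to a Symmetric Loss

**Lemma 1.** *Let $\varphi$ be an ORION loss and let $0<\sigma_0\le1/2$. There exist $\sigma\in[\sigma_0/4,\sigma_0]$, an even convex function $\chi$, and a randomized map $z\mapsto y$ from $[-\frac12,\frac12]$ to $[-1,1]$ such that:*

*(a) $\mathbb E\varphi(y-f)-\chi(z-f)$ does not depend on $f\in[-1,1]$;*

*(b) $\chi(v)-\beta|v|$ is convex;*

*(c) $\chi$ is affine on $[k\sigma-\sigma/2,\,k\sigma+\sigma/2]$ for every odd integer $k$.*

*Proof.* Consider the quantile loss with $\tau\ge1/2$; the other case is symmetric. Set $y=z$ with probability $2(1-\tau)$, and $y=-1$ otherwise. Since $\varphi(v)=|v|/2+(\tau-\frac12)v$,

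$$\mathbb E\varphi(y-f)=\beta|z-f|+(2\tau-1)(1-\tau)(z+1).$$

Take $\chi(v)=\beta|v|$ and $\sigma=\sigma_0$.

For the $\epsilon$-insensitive loss, set $y=z\pm\epsilon$ with a fair sign. Then (a) and (b) hold for $\chi(v)=\frac12|v|+\frac12(|v|-2\epsilon)^+$, whose kinks are at $0$ and $\pm2\epsilon$. If $\epsilon\le\sigma_0/4$, take $\sigma=\sigma_0$. Otherwise take $\sigma=\epsilon/\lceil\epsilon/\sigma_0\rceil$, so that the kinks are even multiples of $\sigma$. □

### 4.2 Construction of the Time Series

Let $A$ consist of either the even or the odd elements of $\{0,\dots,J\}$. Let $(\xi_n)_{n\in\mathbb Z}$ be standard Gaussians and $(V_m)$ fair signs, all independent. Define sets of lags by $W_0=W_1=\{0\}$ and $W_j=\{2^{j-2},\dots,2^{j-1}\}$ for $j\ge2$, and put

$$Z_{m,j}=|W_j|^{-1/2}\sum_{k\in W_j}\xi_{m-k}.$$

The sets $W_j$ with $j\in A$ are disjoint. If $i,j\in A$ and $t\in O_j$, then

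$$|W_j|\ge t/4,\qquad \max W_i<t\ \text{ if } i\le j,\qquad \min W_i\ge t\ \text{ if } i>j.\tag{1}$$

Fix deterministic *intensities* $\theta_{m,j}\in[0,1]$. Running through $j\in A$ in increasing order, define

$$K_{m,j}=1+\sum_{i\in A,\,i<j}k_{m,i},\qquad k_{m,j}=2\big\lceil\theta_{m,j}^2K_{m,j}\big\rceil.$$

Let $K_m=1+\sum_{j\in A}k_{m,j}$, and let $\omega_m$ count the nonzero intensities at date $m$. A nonzero intensity $\theta$ takes the running total $K$ to at most $(1+2\theta^2)K+2$. Hence

$$K_m\le(1+2\omega_m)\exp\Big(2\sum_j\theta_{m,j}^2\Big).\tag{2}$$

Let $q_k$ be the nondecreasing map that transforms a standard Gaussian into a variable distributed as a sum of $k$ fair signs. It is odd outside a finite set, and $q_0=0$. Define

$$S_{m,j}=V_m+\sum_{i\in A,\,i\le j}q_{k_{m,i}}(Z_{m,i}),\qquad z_m=\sigma S_{m,J}.$$

Every $S_{m,j}$ is an odd integer. We take $\sigma$ from Lemma 1, with $\sigma_0$ small enough that $\sigma_0K_m\le1/2$ for all $m$. The observation $y_m$ is obtained from $z_m$ by the map of Lemma 1, using fresh randomness.

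Let $\mathcal G_n$ be generated by $\xi_m$, $V_m$ and this fresh randomness for $m\le n$. Let $\mu_{m,t}\in[-\frac12,\frac12]$ be a $\mathcal G_{m-t}$-measurable minimizer of $f\mapsto\mathbb E[\chi(z_m-f)\mid\mathcal G_{m-t}]$ over $\mathbb R$.

Suppose $j=j(t)\in A$. By (1), $z_m-\sigma S_{m,j}$ is $\mathcal G_{m-t}$-measurable, while $S_{m,j}$ is symmetric and independent of $\mathcal G_{m-t}$. Since $\chi$ is even and convex, we may choose

$$\mu_{m,t}=z_m-\sigma S_{m,j}.\tag{3}$$

### 4.3 Theoretical Analysis

We use Harris's inequality [15]: two bounded, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance.

**Lemma 2.** *Let $j\in A$, and let $I$ be a set of $b>|W_j|$ dates containing $m-W_j$. If $U=\operatorname{sign}\sum_{n\in I}\xi_n$, then*

$$\mathbb E\big[\chi'(\sigma S_{m,j})\,U\big]\ge c\,\beta\,\theta_{m,j}\sqrt{|W_j|/b}.$$

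*Proof.* Drop the subscripts $m,j$. Write $S=q_k(Z)+S'$, where $S'$ is distributed as a sum of $K$ fair signs and $K$ is odd.

Condition on the Gaussians indexed by $m-W$. Both $\chi'(\sigma S)$ and $U$ are nondecreasing in the remaining variables. By Harris's inequality, the expectation is at least $\mathbb E[\psi_1(Z)\psi_2(Z)]$, where

$$\psi_1(v)=\mathbb E\chi'\big(\sigma(q_k(v)+S')\big),\qquad\psi_2(v)=\mathbb E[U\mid Z=v].$$

These functions are nondecreasing and almost everywhere odd, so their product is almost everywhere nonnegative. It therefore suffices to bound them for $v\ge2$, assuming $\theta>0$. For a standard Gaussian $G$,

$$\psi_2(v)=\Pr\Big(|G|<v\sqrt{|W|/(b-|W|)}\Big)\ge c\sqrt{|W|/b}.$$

By the Paley–Zygmund inequality, a sum of $k$ signs is at least $\sqrt k/2$ with probability at least $3/32>\Pr(Z\ge2)$. Thus $q=q_k(v)$ is a positive even integer with $q\ge\sqrt k/2\ge\theta\sqrt{K/2}$. By Lemma 1(b), $\chi'-\beta\operatorname{sign}$ is odd and nondecreasing, so

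$$\psi_1(v)\ge\beta\,\mathbb E\operatorname{sign}(q+S')=\beta\Pr(|S'|<q).$$

Let $q'\le4\sqrt K$ be the least even integer that is at least $2\sqrt K$. Chebyshev's inequality gives $\Pr(|S'|<q')\ge3/4$. The atoms of $S'$ decrease away from zero, so $\Pr(|S'|<q)\ge\frac34\min\{1,q/q'\}\ge c\theta$. □

**Theorem 1.** *There is a universal constant $C_0$ with the following property. Let $\varphi$ be an ORION loss, $N\ge C_0T^2$, and $\rho\in\mathcal P$. There is a joint distribution of a data sequence and comparators $\mathbf u_1,\dots,\mathbf u_T\in\mathbb B$ such that every forecaster, possibly randomized, satisfies*

$$\mathbb ER_t(\mathbf u_t)\ge c\,\beta\,\rho_{j(t)}\sqrt{tN}\qquad\text{for all }t\le T.$$

*If $\rho$ has at most $2d^{1/3}$ nonzero entries, one can take $\mathbf u_1=\dots=\mathbf u_T$. This condition holds for every $\rho$ when $d\ge J^3$.*

*Proof.* Let $D=\min\{d-1,\lceil\sqrt T\rceil\}$. Then $\sum_j\rho_j^2\le\min\{L,J+1\}\le3\ln(2D)$.

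*Step 1: Intensities.* We choose intervals of dates $I_j\subseteq\{T+1,\dots,N\}$, and intensities equal to a constant $\theta_j$ on $I_j$, such that

$$K_m\le C\sqrt D,\qquad|I_j|\ge2TD,\qquad\theta_j^2|I_j|\ge c\rho_j^2N.\tag{4}$$

Suppose first that $\rho$ has at most $2d^{1/3}$ nonzero entries. Take $I_j=\{T+1,\dots,N\}$ and $\theta_{m,j}=\rho_j/6$ for all $m$. Then $\omega_m\le\min\{2d^{1/3},J+1\}\le CD^{1/3}$. By (2), $K_m\le CD^{1/3}(2D)^{1/6}$, and (4) follows.

For general $\rho$, put $p_j=\max\{\rho_j^2/36,\,1/(J+1)\}$. Lay half-open intervals of lengths $p_0,\dots,p_J$ end to end, starting at zero. If an interval has an integer in its interior, cut it there and keep the longer piece. Reduce all intervals modulo $1$. Each point of $[0,1)$ is now covered at most $\lceil\sum_jp_j\rceil\le2+\frac1{12}\ln(2D)$ times.

Let $I_j$ contain the dates $m$ for which $(m-T-1)/(N-T)$ lies in the $j$th interval. Set $\theta_{m,j}=1$ on $I_j$ and $\theta_{m,j}=0$ elsewhere. By (2), $K_m\le e^{4\omega_m}\le e^8(2D)^{1/3}$. Moreover, $|I_j|\ge p_j(N-T)/2-1$. Since $D(J+1)\le CT$, (4) holds when $C_0$ is large enough.

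Now generate the series with $\sigma_0=1/(C_1\sqrt D)$, where the universal constant $C_1\ge2$ ensures $\sigma_0K_m\le1/2$.

*Step 2: Inputs and comparators.* Starting from the beginning of $I_j$, take $D$ consecutive epochs $I_{j,1},\dots,I_{j,D}$, each of $b_j=\lfloor|I_j|/D\rfloor\ge2T$ dates. Put $U_{j,r}=\operatorname{sign}\sum_{n\in I_{j,r}}\xi_n$. For $j\in A$, call $m\in I_{j,r}$ *good* if $m-W_j\subseteq I_{j,r}$. At least half the dates of each epoch are good.

Let $\mathbf e_0,\dots,\mathbf e_D$ be orthonormal. For $t\in O_j$, define

$$\mathbf x_t^{(m-t)}=\sqrt2\,\mu_{m,t}\,\mathbf e_0+\begin{cases}\sigma\sqrt{D/2}\;\mathbf e_r&\text{if }j\in A\text{ and }m\in I_{j,r}\text{ is good},\\ \mathbf 0&\text{otherwise},\end{cases}$$

$$\mathbf u_t=\frac{\mathbf e_0}{\sqrt2}+\frac1{\sqrt{2D}}\sum_{r=1}^DU_{j,r}\,\mathbf e_r.$$

All these vectors lie in $\mathbb B$. The comparator predicts $\mu_{m,t}+\sigma U_{j,r}/2$ on good dates and $\mu_{m,t}$ otherwise. In the first case of Step 1, the epochs do not depend on $j$, so all comparators coincide.

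*Step 3: Regret.* Everything shown to the forecaster through round $n$ is $\mathcal G_n$-measurable. By Lemma 1(a), its expected loss at date $m$ and lead time $t$ is at least that of $\mu_{m,t}$. This gives $\mathbb ER_t(\mathbf u_t)\ge0$ when $j(t)\notin A$.

When $j=j(t)\in A$, (3) and Lemma 1(a),(c) give

$$\mathbb ER_t(\mathbf u_t)\ge\frac\sigma2\sum_{r=1}^D\ \sum_{\text{good }m\in I_{j,r}}\mathbb E\big[\chi'(\sigma S_{m,j})\,U_{j,r}\big].$$

By Lemma 2, (1) and (4), this is at least

$$c\beta\sigma\theta_jD\sqrt{tb_j}\ \ge\ c\beta\theta_j\sqrt{t|I_j|}\ \ge\ c\beta\rho_j\sqrt{tN}.$$

Choosing the parity of $A$ by a fair coin proves the bound for all lead times. □

## 5 A Matching Upper Bound

In this section $\varphi$ is any loss allowed in Section 3, and $N\ge T$. We first study data drawn from a known distribution. Regret in an octave is controlled by how much the predictive distribution is revised at comparable lead times, and the total revision is bounded. Duality then removes the distribution.

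### 5.1 Information in Forecast Revisions

Let $Q$ be a finitely supported distribution of data sequences. Let $\mathcal F_n$ be generated by the observations and inputs of rounds up to $n$, and let it be trivial for $n\le0$. Write $P_{m,k}$ for the law of $y_m$ given $\mathcal F_{m-k}$. The revision in octave $i$ is the signed measure

$$\nu_{m,i}=P_{m,\lfloor2^{i-1}\rfloor}-P_{m,2^i}.$$

For integers $s\ge0$, let $\ell_s=2^{s+1}d$. Let $\|\nu\|_s$ be the supremum of $|\nu(h)|$ over $\ell_s$-Lipschitz functions $h:[-1,1]\to[-1,1]$. Define

$$\|\nu\|_*^2=\sum_{s\ge0}2^{-s}\|\nu\|_s^2,\qquad\Phi_i(Q)=\sum_{m=1}^{N+T}\mathbb E\|\nu_{m,i}\|_*^2.$$

The seminorm $\|\cdot\|_*$ satisfies $\|\nu\|_*^2\le2|\nu|^2$, where $|\nu|=\sup_{|h|\le1}|\nu(h)|$. In this notation, Pinsker's inequality reads $|P-P'|^2\le2\,\mathrm{KL}(P\|P')$.

**Lemma 3.** *$\Phi_i(Q)\le CN$ for every $i$, and $\sum_{i=0}^J\Phi_i(Q)\le CNL$.*

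*Proof.* The first claim follows from $|\nu_{m,i}|\le2$.

For the second, fix $m$ and $s$. Let $Y=y_m+\eta/\ell_s$, where $\eta$ is an independent exponential variable of mean one. Extend a test function $h$ continuously by constants outside $[-1,1]$, and put $g=h-h'/\ell_s$. Then $|g|\le2$, and integration by parts gives $\mathbb Eg(y+\eta/\ell_s)=h(y)$. Applying Pinsker's inequality to the conditional laws of $Y$ yields

$$\mathbb E\|\nu_{m,i}\|_s^2\le8\,I\big(Y;\mathcal F_{m-\lfloor2^{i-1}\rfloor}\mid\mathcal F_{m-2^i}\big).$$

By the chain rule, these mutual informations sum over $i$ to at most $I(Y;\mathcal F_m)=I(Y;y_m)$. The variable $Y+1$ is nonnegative and has mean at most $2+1/\ell_s$. The exponential law maximizes differential entropy under such a constraint, so

$$I(Y;y_m)\le\ln\big(e(2+1/\ell_s)\big)-\ln(e/\ell_s)=\ln(1+2\ell_s).$$

Finally, $\sum_s2^{-s}\ln(1+2\ell_s)\le CL$. □

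**Lemma 4.** *If $Q=\sum_w\lambda_wQ_w$ is a mixture of at most $M$ distributions, then*

$$\Phi_i(Q)\le3\sum_w\lambda_w\Phi_i(Q_w)+18\cdot2^i\ln M.$$

*Proof.* Draw $w$ from $\lambda$ and the data from $Q_w$. Let $P^w_{m,k}$ be the law of $y_m$ given $\mathcal F_{m-k}$ and $w$. By Pinsker's inequality,

$$\mathbb E\|P^w_{m,k}-P_{m,k}\|_*^2\le4I(y_m;w\mid\mathcal F_{m-k})\le4\big[H(w\mid\mathcal F_{m-k})-H(w\mid\mathcal F_m)\big].$$

The sum over $m$ telescopes to at most $4k\ln M$. The revision under $Q$ differs from the revision under $Q_w$ by two such terms, with $k=2^i$ and $k=\lfloor2^{i-1}\rfloor$. The claim follows from the triangle inequality and $(a_1+a_2+a_3)^2\le3\sum a_r^2$. □

### 5.2 Regret of the Bayes Forecaster

For $p\ge2$, martingale differences in $\ell_p$ satisfy $\mathbb E\|\sum X_m\|_p^2\le(p-1)\sum\mathbb E\|X_m\|_p^2$ [16]. Consequently,

$$\mathbb E\Big\|\sum X_m\Big\|^2\le\kappa^2\sum\mathbb E\|X_m\|^2\tag{5}$$

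holds with $\kappa=1$ in Euclidean space. Taking $p=2+\ln M$ gives (5) in $\ell_\infty^M$ with $\kappa=e\sqrt{1+\ln M}$.

Fix $t\in O_j$ and put $\Gamma=\sum_{i\le j}2^{i/2}\Phi_i(Q)^{1/2}$. In this subsection, sums over $m$ run from $t+1$ to $t+N$.

**Lemma 5.** *Let $F_m$ be $\mathcal F_{m-t}$-measurable random functions from $[-1,1]$ to a space satisfying (5). Suppose they are $\ell_s$-Lipschitz and bounded in norm by $1$. Then*

$$\Big\|\sum_m\big(F_m(y_m)-\mathbb E[F_m(y_m)\mid\mathcal F_{m-t}]\big)\Big\|_{L^2}\le2\kappa\,2^{s/2}\,\Gamma.$$

*Proof.* Put $X_{m,i}=\nu_{m,i}(F_m)$ and $\bar X_{m,i}=X_{m,i}-\mathbb E[X_{m,i}\mid\mathcal F_{m-t}]$. Testing against linear functionals of norm one gives $\|X_{m,i}\|\le2^{s/2}\|\nu_{m,i}\|_*$. Also,

$$\sum_{i\le j}X_{m,i}=F_m(y_m)-P_{m,2^j}(F_m).$$

The last term is $\mathcal F_{m-t}$-measurable, so the $m$th summand in the lemma equals $\sum_{i\le j}\bar X_{m,i}$.

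Let $k=\min\{2^i,t\}$. The variable $\bar X_{m,i}$ is $\mathcal F_m$-measurable and has mean zero given $\mathcal F_{m-k}$. For $i=j$ this holds by definition, and for $i<j$ by the tower property. Thus each residue class of $m$ modulo $k$ gives a martingale difference sequence. Applying (5) to each class and then the Cauchy–Schwarz inequality,

$$\Big\|\sum_m\bar X_{m,i}\Big\|_{L^2}\le\kappa\sqrt k\,\Big(\sum_m\mathbb E\|\bar X_{m,i}\|^2\Big)^{1/2}\le2\kappa\,2^{s/2}\,2^{i/2}\Phi_i(Q)^{1/2}.$$

Sum over $i\le j$. □

The *Bayes forecaster* for $Q$ at lead time $t$ predicts a minimizer $\hat y_m$ of $f\mapsto\mathbb E[\varphi(y_m-f)\mid\mathcal F_{m-t}]$ over $\mathbb R$, chosen in $[-1,1]$. On histories of probability zero it predicts $0$.

**Lemma 6.** *The Bayes forecaster satisfies*

$$\frac{\mathbb E(R_t^+)^2}{t}\le C\sum_{i\le j}2^{(i-j)/2}\,\Phi_i(Q).$$

*Proof.* Write $\mathbf x_m=\mathbf x_t^{(m-t)}$ and $\delta=1/d$. All conditional means below are taken over $y=y_m$ given $\mathcal F_{m-t}$. The function

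$$h_m(y,v)=\varphi(y-\hat y_m)-\varphi(y-\hat y_m-v)$$

is concave and 1-Lipschitz in $v$, vanishes at $v=0$, and is 2-Lipschitz in $y$. Its conditional mean is nonpositive for every $v$.

We first extract a linear term that is smooth in $y$. Let $g_m^\pm(y)=h_m(y,\pm\delta)/(\pm\delta)$. Concavity gives $g_m^+\le g_m^-$. The conditional mean of $g_m^+$ is nonpositive and that of $g_m^-$ is nonnegative. Hence some $\mathcal F_{m-t}$-measurable convex combination $g_m$ of the two has conditional mean zero. It is bounded by $1$ and is $\ell_0$-Lipschitz.

The remainder $h_m(y,v)-g_m(y)v$ is concave in $v$, zero at $0$, and nonpositive at $\pm\delta$. Clipping $v$ to $[-\delta,\delta]$ therefore cannot decrease it. Let $r_m^{\mathbf u}(y)$ be its value when $v$ is $\mathbf u^\top\mathbf x_m-\hat y_m$ clipped in this way. Then $r_m^{\mathbf u}$ has nonpositive conditional mean, is 4-Lipschitz in $y$, and satisfies

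$$|r_m^{\mathbf u}|\le2\delta,\qquad|r_m^{\mathbf u}-r_m^{\mathbf u'}|\le2\|\mathbf u-\mathbf u'\|.$$

Put $X(\mathbf u)=\sum_m\big(r_m^{\mathbf u}(y_m)-\mathbb E[r_m^{\mathbf u}(y_m)\mid\mathcal F_{m-t}]\big)$. Then

$$R_t^+\le\Big\|\sum_mg_m(y_m)\mathbf x_m\Big\|+\Big|\sum_mg_m(y_m)\hat y_m\Big|+\sup_{\mathbf u\in\mathbb B}|X(\mathbf u)|.$$

By Lemma 5, each of the first two terms has $L^2$ norm at most $2\Gamma$.

For the third term, take a $2^{-s}\delta$-net of $\mathbb B$ with at most $(3\cdot2^sd)^d$ points. Let $\pi_s\mathbf u$ be a net point nearest to $\mathbf u$. By continuity,

$$X(\mathbf u)=X(\pi_0\mathbf u)+\sum_{s\ge1}\big[X(\pi_s\mathbf u)-X(\pi_{s-1}\mathbf u)\big].$$

The functions involved at level $s$ are $r_m^{\pi_0\mathbf u}$ for $s=0$ and $r_m^{\pi_s\mathbf u}-r_m^{\pi_{s-1}\mathbf u}$ otherwise. They are 8-Lipschitz and bounded by $6\cdot2^{-s}\delta$. After division by this bound, they are $\ell_s$-Lipschitz.

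Level $s$ involves $M\le(3\cdot2^sd)^{2d}$ net points or pairs. Lemma 5 applies in $\ell_\infty^M$ with $\kappa\le Cd\sqrt{s+1}$, and gives

$$\Big\|\sup_{\mathbf u}|X(\mathbf u)|\Big\|_{L^2}\le C\sum_{s\ge0}2^{-s}\delta\cdot d\sqrt{s+1}\cdot2^{s/2}\,\Gamma\le C\Gamma.$$

Finally, Cauchy–Schwarz gives $\Gamma^2\le C2^j\sum_{i\le j}2^{(i-j)/2}\Phi_i(Q)$, and $2^j\le2t$. □

### 5.3 Individual Sequences

**Theorem 2.** *Let $\varphi$ be nonnegative, convex and 1-Lipschitz with $\varphi(0)=0$, and let $N\ge T(J+1)^2$. There is a deterministic forecaster such that, for every data sequence, some $\rho\in\mathcal P$ satisfies*

$$R_t\le C\rho_{j(t)}\sqrt{tN}\qquad\text{for all }t\le T.$$

*Proof.* Let $\mathcal W\subset\mathbb R^T$ contain two kinds of vectors. The first kind puts weight $1$ on a single lead time. The second puts weight $1/L$ on one lead time in each octave. All other entries are zero, so $\ln|\mathcal W|\le C(J+1)^2$. Define

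$$\Lambda=\sum_{t=1}^Tw_t\,(R_t^+)^2/t.$$

It suffices to find a forecaster with $\Lambda\le C^2N$ for all data and all $w\in\mathcal W$. Indeed, $\rho_j=\max_{t\in O_j}R_t^+/(C\sqrt{tN})$ then defines a point of $\mathcal P$.

First restrict observations and inputs to finite sets. Deterministic forecasters then form a finite-dimensional cube, on which $\Lambda$ is convex and continuous. The minimax theorem [17] allows us to exchange a minimum over this cube with a maximum over distributions of pairs $(\text{data},w)$. We therefore need only achieve $\mathbb E\Lambda\le CN$ for each such distribution.

Let $\lambda_w$ be the probability of $w$, and let $Q_w$ be the conditional law of the data. Put $\bar w_t=\sum_w\lambda_ww_t$. At each lead time with $\bar w_t>0$, use the Bayes forecaster for

$$Q^t=\sum_w\frac{\lambda_ww_t}{\bar w_t}\,Q_w.$$

The regret $R_t$ depends only on the data and the forecasts at lead time $t$. Hence $\mathbb E[w_t(R_t^+)^2]=\bar w_t\,\mathbb E_{Q^t}(R_t^+)^2$. Lemmas 6 and 4 give

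$$\mathbb E\Lambda\le C\sum_w\lambda_w\sum_tw_t\sum_{i\le j(t)}2^{(i-j(t))/2}\Big(\Phi_i(Q_w)+2^i\ln|\mathcal W|\Big).$$

Fix $w$. If it is of the first kind, the terms involving $\Phi_i$ sum to at most $C\max_i\Phi_i(Q_w)$. If it is of the second kind, they sum to at most $CL^{-1}\sum_i\Phi_i(Q_w)$. Both are at most $CN$ by Lemma 3. Each octave has total weight at most $1$, so the remaining terms sum to at most $C2^J\ln|\mathcal W|\le CN$.

For general data, run this forecaster on observations and inputs rounded to finite $1/N$-nets of $[-1,1]$ and $\mathbb B$. Rounding changes each $R_t$ by at most $3$. Since $\sum_tw_t/t\le4$, the bound $\Lambda\le CN$ persists. □

The set $\mathcal P$ is convex, so Theorem 2 also bounds expected regrets under any data distribution. Thus Theorem 1 describes, up to a factor $O(1/\beta)$, all the expected regrets that can be forced simultaneously.

## 6 Consequences for ORION

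### 6.1 Weighted Regret and Task Sharing

Given weights $a_t\ge0$, let $\mathcal V(a)$ be the minimax value of $\sum_ta_tR_t$. Let $\mathcal V_{\rm sh}(a)\le\mathcal V(a)$ be the minimax value of $\max_{\mathbf u\in\mathbb B}\sum_ta_tR_t(\mathbf u)$. The latter corresponds to perfectly related tasks, for which ORION's task-specific and Laplacian penalties vanish at the comparator. Define

$$\Psi(a)=\max_{\rho\in\mathcal P}\sum_{t=1}^Ta_t\,\rho_{j(t)}\sqrt t.$$

**Corollary 1.** *For an ORION loss and $N\ge C_0T^2$,*

$$c\beta\,\Psi(a)\sqrt N\le\mathcal V(a)\le C\,\Psi(a)\sqrt N.$$

*One forecaster attains the upper bound for all $a$. If $d\ge J^3$, both bounds also hold for $\mathcal V_{\rm sh}(a)$.*

*Proof.* Enlarge $C_0$ so that $N\ge T(J+1)^2$. Apply Theorem 1 to a maximizing $\rho$ for the lower bound, and Theorem 2 for the upper bound. □

For equal weights, take $\rho_{J-1}=\rho_J=1/\sqrt2$ and all other entries zero. Theorem 1 then permits a shared comparator for every $d\ge2$. The optimal excess loss per forecast is $\Theta(\sqrt{T/N})$, which is the classical rate for delay $T$.

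The interaction between lead times matters when many octaves contribute comparably. This happens for $a_t=t^{-3/2}$, since $\sum_{t\in O_j}a_t\sqrt t$ lies in $[\frac12,1]$ for $j<J$ and is at most $1$ for $j=J$. In that case $\Psi(a)=\Theta\big(\sqrt{J\min\{J,L\}}\big)$.

### 6.2 Limits of Learning with Restart

Call a forecaster *verification-based* if its predictions in round $n$ depend only on:

- the observations $y_1,\dots,y_n$;
- the verified inputs $\mathbf x_s^{(n')}$ with $n'+s\le n$;
- the current inputs $\mathbf x_1^{(n)},\dots,\mathbf x_T^{(n)}$ and internal randomness.

The dependence may be nonlinear and may involve unlimited replay. Both versions of ORION belong to this class, because the inputs of unverified tasks enter neither their objectives nor their constraints.

**Theorem 3.** *For an ORION loss and $N\ge T$, there is a joint distribution of a data sequence and one comparator $\mathbf u\in\mathbb B$ such that every verification-based forecaster has $\mathbb ER_t(\mathbf u)\ge c\beta\sqrt{tN}$ for all $t\le T$.*

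*Proof.* Apply Lemma 1 with $\sigma_0=1/2$. Take $\xi_m$, $V_m$ and $\mathcal G_n$ as in Section 4.2, but set $z_m=\sigma V_m$. Define

$$\zeta_t^{(n)}=\operatorname{sign}\sum_{m=n+1}^{n+t}\xi_m,\qquad U=\operatorname{sign}\sum_{m=1}^{N+T}\xi_m,$$

and let $\mathbf x_t^{(n)}=\frac\sigma2V_{n+t}\zeta_t^{(n)}\mathbf e_0$ and $\mathbf u=U\mathbf e_0$.

The observations and verified inputs available in round $n$ are $\mathcal G_n$-measurable. Negating all $\xi_m$ and $V_m$ with $m>n$ preserves the joint law and the current inputs, but negates $z_{n+t}$. Thus $z_{n+t}$ is symmetric given everything the forecaster uses, and $\mathbb E\chi(z_{n+t}-\hat y_t^{(n)})\ge\chi(\sigma)$. By Lemma 1(c),

$$\chi\big(z_{n+t}-\mathbf u^\top\mathbf x_t^{(n)}\big)=\chi(\sigma)-\tfrac\sigma2\chi'(\sigma)\,U\zeta_t^{(n)}.$$

The arcsine formula for Gaussian signs gives $\mathbb E[U\zeta_t^{(n)}]=\frac2\pi\arcsin\sqrt{t/(N+T)}$. Since $\chi'(\sigma)\ge\beta$ and $\sigma\ge1/8$, summing over $n$ and applying Lemma 1(a) proves the claim. □

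Theorem 3 is tight for its class. Running $t$ interleaved copies of online gradient descent at lead time $t$ is verification-based and gives $R_t\le C\sqrt{tN}$ [2], [3]. Table 1 compares the two classes.

TABLE 1: Order of the minimax weighted regret for a fixed ORION loss, $d\ge2$ and $N\ge C_0T^2$.

| Forecasters | $a_t=1$ | $a_t=t^{-3/2}$ |
|---|---|---|
| Verification-based | $T^{3/2}\sqrt N$ | $\sqrt N\,\log T$ |
| Unrestricted | $T^{3/2}\sqrt N$ | $\sqrt{N\log T\cdot\min\{\log d,\log T\}}$ |

The classes differ only in access to earlier ensemble forecasts whose target dates have not yet arrived. Any method that closes the gap in the last column must use those forecasts.

## 7 Conclusion

For bounded data, unit-ball linear comparators, $d\ge2$ and $N\ge C_0T^2$, we have characterized up to constants the regrets that can be forced jointly across lead times under a fixed ORION loss. The octaves share a budget of order $\log d$. Perfect task relatedness changes the minimax rates by only a constant factor when $d\ge J^3$. Using unverified forecasts, on the other hand, improves some weighted rates by a factor that grows without bound in $T$ for fixed $d$.

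Three questions remain open: whether Theorem 2 can be achieved efficiently, what the shared-comparator rates are when $d<J^3$, and how the optimal rates depend on $\tau$ for extreme quantiles.
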